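\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\allowdisplaybreaks

\begin{document}
\title{Hard, soft and essentially singular spectral edges in non-Hermitian random matrices with rare one-way couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the higher moments of the entries of an $N\times N$ random matrix are of order $1/N$, its eigenvalue density is no longer uniform. If the large entries are not reciprocated, however, perturbation theory predicts that the circular or elliptic boundary stays in place. Here, we ask how much of the spectrum remains near the boundary, and we answer non-perturbatively for the hermitized limiting law of such matrices with bounded entries. If the rescaled fourth moment $\kappa$ is less than one, the mass in a thin outer layer is asymptotically $1-\kappa$ times its Gaussian value, so the first-order correction is exact at the edge. At $\kappa=1$ the jump in the density closes. Beyond this point, under explicit non-degeneracy conditions, the mass in a layer of width $\eps$ vanishes as a power with a continuously varying exponent and, after a second transition, as $\exp[-(c+o(1))/\sqrt\eps]$. We identify the leading constants in each regime. The hermitized law is shown to be the limit of the eigenvalue distribution under a smoothness condition. This condition holds for truncated Cauchy entries, which display all of these edges.
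\end{abstract}
\maketitle

\section{Introduction}
Much of what random matrix theory says about a complex system is decided at the edge of the spectrum. The position of the edge sets the threshold of instability \cite{may}, and the density just inside it tells us how many modes become unstable once the threshold is crossed. For the circular and elliptic laws \cite{girko,sommers,taovu} the edge is \emph{hard}: the density falls to zero discontinuously. This feature is robust. For a large class of deformed circular laws, the only alternative is quadratic vanishing at special boundary points \cite{erdosji}. Other radial laws can be produced by designing an inhomogeneous variance profile \cite{hansong}.

Less is known about homogeneous ensembles in which each row contains a few entries of order one. The cavity method gives distributional equations for their spectra \cite{rogers,metz}. These have been established rigorously for entries with infinite variance, where the spectrum has no edge \cite{bcc}. For directed Erd\H{o}s--R\'enyi graphs of fixed mean degree $d>1$, Sah, Sahasrabudhe and Sawhney proved that a limiting law exists \cite{sss}. Coste and Zhu recently showed that it has positive mass outside every circle of radius less than $\sqrt d$ \cite{costezhu}. They note that their proof does not estimate this mass precisely, and they leave weighted graphs open.

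Our starting point is Baron's diagrammatic expansion for sparse and non-Gaussian matrices \cite{baron}. For independent entries with variance $1/N$ and fourth moment $\kappa/N$, he found that the boundary is the unit circle to all orders, while the density is
\begin{align}
\rho(r)=\frac1\pi\left[1+\kappa(1-2r^2)+\cdots\right].\label{baron}
\end{align}
In his example of Cauchy entries truncated at $\pm q^{-1/2}$, one has $\kappa=1/(3q)$. Two features of this calculation stand out. The second-order term in his resolvent has a double zero at $r=1$, so it does not alter the boundary value $(1-\kappa)/\pi$. Yet that value is negative when $q<1/3$. Is the first-order formula exact at the edge? If it is, what becomes of the edge when $\kappa$ passes one?

In this work we answer both questions, for the circle and for the ellipse. Under the assumptions stated in Sections \ref{sec:setup}--\ref{sec:higher}, we find the following.

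(i) The first-order formula for the mass near the edge is exact for every $\kappa<1$. No higher moment contributes.

(ii) For $\kappa\geq1$ the edge first becomes \emph{soft}, with an exponent that depends on the whole distribution of the entries. After a second transition it has an essential singularity.

(iii) If all the rescaled higher moments are less than one, the expansion of the spectrum about its edge determines every one of the even moments, although none of them moves the boundary.

The mechanisms behind (ii) have precedents in other problems. The soft-edge exponent has the same origin as the Derrida--Hilhorst singularity of random transfer matrices \cite{dh,ggg}, and a similar exponent governs subdiffusive walks on random trees \cite{hushi}. The second transition is the freezing transition of polymers on trees \cite{ds}. The essential singularity comes from a Brunet--Derrida cut-off \cite{bd}, as does the survival probability of a killed branching random walk \cite{ghs,bg}. In our problem the cut-off is not imposed from outside. It is random and self-consistent, since the left and right components of the resolvent cut each other off.

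Section \ref{sec:setup} defines the ensemble and reduces its spectrum to one distributional equation. Section \ref{sec:edge} gives the main result, two examples and the consequences for stability. Section \ref{sec:higher} treats higher-order terms, and Section \ref{sec:discussion} discusses limitations. The proofs are in the Supplemental Material (SM) below.

\section{General set-up}\label{sec:setup}
\subsection{Random matrix ensemble}
Let $a$ be a real $N\times N$ matrix. The pairs $(a_{ij},a_{ji})$ with $i<j$ are i.i.d., with an $N$-dependent law that is symmetric under exchange. The diagonal entries are independent of everything else and have the same marginal law. Throughout, we assume that $|a_{ij}|$ is bounded uniformly in $N$, that $\E a_{ij}=O(1/N)$, and that for $i\ne j$
\begin{align}
N\E a_{ij}^{2n+2}\to\kappa_n\quad(n\geq0),\qquad N\E[a_{ij}a_{ji}]\to\Gamma\in(-1,1),\qquad N\E[a_{ij}^2a_{ji}^2]\to0,\label{stats}
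\end{align}
with $\kappa_0=1$. We write $\kappa=\kappa_1$. The last condition says that large couplings act in one direction only. In the notation of Ref.~\cite{baron}, we have $\sigma=1$, $\Gamma_4^{(1)}/q=\kappa$ and $\Gamma_4^{(2)}=\Gamma_4^{(3)}=0$. Independent entries give $\Gamma=0$. Adding a dense elliptic matrix to a sparse i.i.d. matrix gives examples with $\Gamma\neq0$.

Since the entries are bounded, there is a bounded random variable $\xi\geq0$, unique in law, with $\kappa_n=\E\xi^n$. For continuous $\chi$ it satisfies $N\E[a_{ij}^2\chi(a_{ij}^2)]\to\E\chi(\xi)$. We define
\begin{align}
g=\Prob(\xi=0),\qquad m(\theta)=\E\xi^{\theta-1},\qquad \Lambda(t)=\E\,\frac{1-e^{-t\xi}}{\xi},
\end{align}
where the last fraction equals $t$ when $\xi=0$. Thus $g$ is the share of the variance carried by small entries.

For statements about the eigenvalues of finite matrices, we use one further condition.

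\smallskip
\noindent\textbf{(D)} There are $c,K>0$ such that, for large $N$, the conditional law of $a_{ij}$ given $a_{ji}$ has a density bounded by $N^K$, and $N\E\min(1,ta_{ij}^2)\geq ct^c$ for $1\leq t\leq N^c$.

\subsection{Hermitization procedure}
For $\omega\in\mathbb C$ and $\eta>0$, put $X=\omega-a$ and
\begin{align}
U_\eta(\omega)=\lim_{N\to\infty}\frac1{2N}\E\log\det(\eta^2+XX^\dagger),\qquad C_\eta=2\frac{\partial U_\eta}{\partial\omega},\qquad \rho_\eta=\frac1\pi\frac{\partial C_\eta}{\partial\omega^\star}.\label{herm}
\end{align}
The \emph{hermitized law} $\rho$ is the weak limit of $\rho_\eta$ as $\eta\to0$. It is governed by the following equations for the law of a variable $h\in[0,1/\eta]$, in which $s\geq0$ and $Y'$ is an independent copy of $Y$:
\begin{align}
h\eqd\frac{Y'}{s+YY'},\qquad \E e^{-tY}=\exp\left[-\eta t-\E\Lambda(th)\right].\label{rde}
\end{align}

\begin{theorem}\label{thm:law}
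(a) Eq.~\eqref{rde} has a unique solution for $\eta>0$. As $\eta\to0$, the functions $F_\eta(s)=\E[s/(s+YY')]$ converge weakly to a distribution function $F$, with $F(s)\geq\min(s,1)$ and $gF(s)\leq s$.

(b) The limits defining $U_\eta$ and $\rho$ exist. Let $P$ and $\varphi$ be independent and uniform on $[0,1]$ and $[0,2\pi]$, and put $z=\sqrt{F^{-1}(P)}\,e^{i\varphi}$. Then $\rho$ is the law of $z+\Gamma P/z$, read as $z$ if $\Gamma=0$. The closed ellipses with semi-axes
\begin{align}
\sqrt s\pm\Gamma F(s)/\sqrt s\label{axes}
\end{align}
are nested, and the one labelled $s$ contains mass $F(s)$.

(c) If (D) holds, the empirical eigenvalue distribution of $a$ converges weakly in probability to $\rho$.
\end{theorem}

This theorem is preparatory, and its proof in SM Sections \ref{sm:cavity} and \ref{sm:girko} follows established lines. Versions of Eq.~\eqref{rde} appear in Refs.~\cite{bcc,metz,costezhu}, and the map in (b) is the one found by Zhong for free elliptic perturbations \cite{zhong}. If the higher moments are negligible, then $g=1$ and part (a) gives $F(s)=\min(s,1)$, which is the elliptic law.

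\section{The edge of the spectrum}\label{sec:edge}
\subsection{Three kinds of edge}
Close to the edge, one expects $Y$ to be small. Linearizing Eq.~\eqref{rde} at $s=1$ and $\eta=0$ gives
\begin{align}
\E e^{-tW}=\exp[-\E\Lambda(tW)],\qquad\E W=1,\label{smoothing}
\end{align}
which is a fixed-point equation for a smoothing transform \cite{dl}. When $\E\log\xi<0$ (the value $-\infty$ is allowed), we show that it has exactly one solution $W\geq0$ with a finite moment of some order greater than one. From independent copies of $W$ and $\xi$ we form
\begin{align}
Z=W_0+\xi_1W_1+\xi_1\xi_2W_2+\cdots.\label{perp}
\end{align}
If $\kappa<1$, then $\E Z=1/(1-\kappa)$. If $\kappa\geq1$, there is a unique $\beta\in(0,1]$ with $\E\xi^\beta=1$.

In the latter case we use the Kesten--Goldie theorem \cite[Theorem 4.1]{goldie}. Suppose that $\xi$ is bounded, that $\E\xi^\beta=1$, and that $\log\xi$ given $\xi>0$ is non-arithmetic. For any non-zero $W\geq0$ with $\E W^\beta<\infty$, the sum \eqref{perp} then satisfies
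\begin{align}
\Prob(Z>t)\sim c_*t^{-\beta},\qquad c_*=\frac{\E[(W+\xi Z)^\beta-(\xi Z)^\beta]}{\beta\,\E[\xi^\beta\log\xi]}\in(0,\infty),\label{goldie}
\end{align}
where $W$, $\xi$ and $Z$ are independent. We can now state the main result.

\begin{theorem}\label{thm:edge}
The following hold as $\eps\downarrow0$.

(a) \emph{Hard edge.} If $\kappa<1$, then
\begin{align}
1-F(1-\eps)\sim(1-\kappa)\,\eps.\label{hard}
\end{align}

(b) \emph{Soft edge.} Suppose that $\kappa\geq1$, that $\E\log\xi<0$, and that $\log\xi$ given $\xi>0$ is non-arithmetic. Then
\begin{align}
1-F(1-\eps)\sim\begin{cases}\E[\xi\log\xi]\,\dfrac{\eps}{\log(1/\eps)},&\kappa=1,\\[3mm]
\left(\dfrac{\eps\,\sin\pi\beta}{\pi\beta^2c_*^2\,\E[\xi^\beta\log\xi]}\right)^{1/\beta},&\kappa>1.\end{cases}\label{soft}
\end{align}

(c) \emph{Essential singularity.} Suppose that for some $\theta\in(0,1]$ the function $m$ is finite near $\theta$, with
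\begin{align}
\theta\,(\log m)'(\theta)=\log m(\theta),\qquad v=(\log m)''(\theta)>0.\label{tangent}
\end{align}
Put $s_c=m(\theta)^{1/\theta}$. Then $F(s_c)=1$, and
\begin{align}
\log\left[1-F(s_ce^{-\eps})\right]\sim-\pi\sqrt{\frac{\theta v}{2\eps}}\times\begin{cases}1/2,&\theta=1,\\1,&\theta<1.\end{cases}\label{frozen}
\end{align}
\end{theorem}

The function $\theta(\log m)'-\log m$ is increasing and equals $\E\log\xi$ at $\theta=1$. In (c), therefore, $\theta=1$ corresponds to $\E\log\xi=0$ and $s_c=1$, while $\theta<1$ corresponds to $\E\log\xi>0$ and $s_c<1$. The three regimes are thus separated by $\kappa=1$ and $\E\log\xi=0$. The constant in Eq.~\eqref{frozen} jumps by a factor of two at the second transition. A related discontinuity occurs for slow random walks on trees \cite{fhs}.

Parts (a) and (b) follow from an exact identity, derived in SM Section \ref{sm:soft}, which compares Eq.~\eqref{rde} with the linear sum \eqref{perp}. Part (c) is proved in SM Section \ref{sm:frozen}.

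\subsection{The density on the boundary of the ellipse}
When $\kappa<1$, we can read off the height of the jump. We define it as the limiting ratio of mass to area in a thin boundary layer. By Eqs.~\eqref{axes} and \eqref{hard}, the semi-axes shrink by $[1\pm\Gamma(1-2\kappa)]\eps/2+o(\eps)$ between $s=1$ and $s=1-\eps$. To leading order, the part of this layer with angle in $d\varphi$ has area $[1-\Gamma^2+2\kappa\Gamma(\Gamma-\cos2\varphi)]\eps\,d\varphi/2$ and mass $(1-\kappa)\eps\,d\varphi/(2\pi)$. At the point $e^{i\varphi}+\Gamma e^{-i\varphi}$ we thus obtain
\begin{align}
\rho_{\rm edge}(\varphi)=\frac{1-\kappa}{\pi\left[1-\Gamma^2+2\kappa\Gamma(\Gamma-\cos2\varphi)\right]}.\label{jump}
\end{align}
To first order in $\kappa$, this agrees with Eq.~(S41) of Ref.~\cite{baron}. For $\Gamma=0$ it equals $(1-\kappa)/\pi$, so Eq.~\eqref{baron} needs no further correction at $r=1$.

\subsection{Example: truncated Cauchy distribution}
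Following Ref.~\cite{baron}, take independent entries with density proportional to $1/(\gamma^2+a^2)$ on $|a|\leq q^{-1/2}$, where $\gamma=\pi\sqrt q/(2N)$. This density is $O(N)$, and $N\E\min(1,ta^2)\geq c\sqrt t$ for $1\leq t\leq N$. Hence (D) holds, and our results describe the eigenvalues themselves.

Here $\sqrt{q\xi}$ is uniform on $[0,1]$, so $m(\theta)=q^{1-\theta}/(2\theta-1)$ for $\theta>1/2$, and $\E\log\xi=-2-\log q$. Theorem \ref{thm:edge} covers every $q>0$:
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Range & Mass in the outer layer & Parameter\\\hline
$q>1/3$ & $\sim[1-1/(3q)]\,\eps$ &\\
$q=1/3$ & $\sim(\log3-2/3)\,\eps/\log(1/\eps)$ &\\
$e^{-2}<q<1/3$ & $\sim\mathrm{const}\times\eps^{1/\beta}$ & $q=(1+2\beta)^{-1/\beta}$\\
$q=e^{-2}$ & $\exp[-(\pi+o(1))/\sqrt{2\eps}]$ &\\
$q<e^{-2}$ & $\exp[-(\pi+o(1))\sqrt{2\theta/\eps}/(2\theta-1)]$ & $q=(2\theta-1)e^{-2\theta/(2\theta-1)}$\\\hline
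\end{tabular}
\end{center}
For example, $q=1/4$ gives $\beta=1/2$. The unit circle found perturbatively in Ref.~\cite{baron} remains the boundary down to $q=e^{-2}$, well after the jump on it has closed.

\subsection{Example: directed Erd\H{o}s--R\'enyi graphs}
Let $\sqrt d\,a_{ij}$ be independent Bernoulli variables of mean $d/N$, with $d>1$. Then $\xi=1/d$. Condition (D) fails, but the empirical eigenvalue distribution is known to converge to the hermitized law; see Ref.~\cite{sss} and Lemma 9 of Ref.~\cite{costezhu}. By Eq.~\eqref{hard}, the limiting fraction of adjacency eigenvalues with $|\lambda|^2>d(1-\eps)$ is $(1-1/d)\eps+o(\eps)$. This is the fraction shown to be positive in Ref.~\cite{costezhu}.

\subsection{Implications for the stability of dynamical systems}
Take $\Gamma=0$ and consider the Jacobian $a-(1-\Delta)$, with $\Delta>0$ small. When the eigenvalue distribution converges to $\rho$, the limiting fraction of unstable modes is
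\begin{align}
\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\left[1-F\left(\frac{(1-\Delta)^2}{\cos^2\varphi}\right)\right]d\varphi.
\end{align}
Only $\varphi=O(\sqrt\Delta)$ contributes, and there the argument of $F$ is $1-2\Delta+\varphi^2+O(\Delta^2)$. At a hard edge, the fraction is therefore asymptotic to $\frac{4\sqrt2}{3\pi}(1-\kappa)\Delta^{3/2}$. At a soft edge with $\kappa>1$, it is of order $\Delta^{1/\beta+1/2}$. Higher moments can thus change the exponent with which an extensive instability sets in, without moving its threshold.

\section{Higher-order corrections at a hard edge}\label{sec:higher}
The leading term \eqref{hard} involves only the fourth moment. Each further power of $\eps$ brings in one more moment, as we prove in SM Section \ref{sm:higher}.

\begin{theorem}\label{thm:higher}
Suppose that $\kappa_n<1$ for all $n\geq1$. Then $1-F(1-\eps)$ has an asymptotic expansion $\sum_{n\geq1}c_n\eps^n$, where $c_n$ is a rational function of $\kappa_1,\dots,\kappa_n$. In particular,
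\begin{align}
c_1=1-\kappa_1,\qquad c_2=\frac{(1+2\kappa_1)(\kappa_1-2\kappa_1^2+\kappa_2)}{1-\kappa_2}.\label{c2}
\end{align}
Within this class, $c_1,\dots,c_n$ determine $\kappa_1,\dots,\kappa_n$. Hence the expansion determines the law of $\xi$.
\end{theorem}

With the scaling $\kappa_n=\gamma_n/q^n$ of Ref.~\cite{baron}, each $c_n$ is a rational function of $q$. Its dependence on $1/q$ is thus obtained to all orders at once. Expanding Eq.~\eqref{c2} gives $c_2=\gamma_1/q+\gamma_2/q^2+O(q^{-3})$, in agreement with the second-order resolvent in Section S8 of that work.

\section{Discussion}\label{sec:discussion}
We have seen that a boundary which does not move can hide a transition. Rare one-way couplings deplete the edge of the spectrum by the factor $1-\kappa$. Once this factor reaches zero, the edge is controlled by fractional moments of the entries, and its shape varies continuously with their distribution.

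The results have some limitations. They concern the mass of thin layers, and we have not shown that $F$ is differentiable inside the support. They say nothing about individual outliers. For ensembles that violate (D), other than the Bernoulli example, they are statements about the hermitized law only. Theorem \ref{thm:edge} also omits arithmetic laws in the soft regime, and laws with $\E\log\xi\geq0$ for which Eq.~\eqref{tangent} has no solution.

Finally, our reduction to a radial problem needs the last condition in Eq.~\eqref{stats}. Reciprocated large entries deform the boundary \cite{baron} and produce tails along the axes \cite{valigi}. It would be interesting to know whether different arcs of such a boundary can have different types of edge.

\bigskip
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
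\renewcommand{\theequation}{S\arabic{equation}}

Below, $c$ and $K$ denote positive constants that may change from line to line. We write $k(y)=y/(1+y)$, which is increasing, concave and subadditive. For $s>0$ we have $1-F_\eta(s)=\E k(YY'/s)$. Since $F$ is right-continuous, it suffices to prove Theorems \ref{thm:edge} and \ref{thm:higher} along its continuity points.

\section{The self-consistent equation: proof of Theorem \ref{thm:law}(a,b)}\label{sm:cavity}
\subsection{Existence and uniqueness}
Let $\{x_j\}$ be a Poisson process on $(0,\infty)$ with intensity $\nu(dx)=\Prob(\xi\in dx)/x$, and let $h_j$ be independent copies of $h$. The second equation in \eqref{rde} says that
\begin{align}
Y\eqd\eta+g\,\E h+\sum_jx_jh_j.\label{poisson}
\end{align}
Thus $Y$ increases with $h$ in the stochastic order, and $\delta:=\E Y=\eta+\E h$. All moments of $Y$ are finite when $\eta>0$. The Mecke formula for Poisson processes gives
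\begin{align}
\E[(Y-\eta)\chi(Y)]=\E[h\,\chi(Y+\xi h)]\label{mecke}
\end{align}
for $\chi\geq0$, with $Y$, $\xi$ and $h$ independent on the right.

Start from $h_-=0$ and $h_+=1/\eta$. Define independent variables $Y_\pm$ from $h_\pm$ by Eq.~\eqref{poisson}, replace $h_\pm$ by $1/(Y_\mp+s/Y_\pm)$, and iterate. The laws of $h_-$ increase, those of $h_+$ decrease, and every solution lies between them. The limits are stochastically ordered and satisfy $h_\pm\eqd Y_\pm/(s+Y_+Y_-)$. Applying Eq.~\eqref{mecke} to $Y_\mp$ gives
\begin{align}
\E\frac{Y_+Y_-}{s+Y_+Y_-}=\eta\,\E h_\pm+\E\frac{h_+h_-}{1+\xi h_+h_-},
\end{align}
with independent variables in the last term. Hence $\E h_+=\E h_-$, and the two laws coincide. This proves existence and uniqueness. Symmetry arguments of this kind are familiar from matching problems on trees \cite{salez}.

\subsection{Cavity calculation}
Fix $\eta>0$ and set
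\begin{align}
\cH=\begin{bmatrix}\eta&iX\\iX^\dagger&\eta\end{bmatrix}^{-1},\qquad\alpha_j=\cH^{11}_{jj},\qquad\alpha'_j=\cH^{22}_{jj},\qquad C_j=i\cH^{21}_{jj}.
\end{align}
Then $\|\cH\|\leq1/\eta$, the diagonal blocks are positive, and $N^{-1}\sum_j\E C_j$ is the finite-$N$ version of $C_\eta$. Since $a^T\eqd a$, we have $\alpha_j\eqd\alpha_j'$.

Changing one row and the matching column of $a$ changes $\cH$ by a matrix of rank at most four, and so by at most $8/\eta$ in trace norm. By the Efron--Stein inequality, averages over $j$ of Lipschitz functions of $\alpha_j$, $\alpha'_j$ or $C_j$ have variance $O(1/(N\eta^2))$. Deleting a row and column changes these averages by $O(1/(N\eta))$.

Let a hat denote deletion of the first row and column, and put $r=(a_{1j})_{j>1}$ and $r'=(a_{j1})_{j>1}$. The Schur complement formula gives
\begin{gather}
\alpha_1=\frac{Y_N'}{|z_N|^2+Y_NY_N'},\qquad C_1=\frac{z_N^\star}{|z_N|^2+Y_NY_N'},\label{schur}\\
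Y_N=\eta+r^T\hat\cH^{22}r,\qquad Y_N'=\eta+r'^T\hat\cH^{11}r',\qquad z_N=\omega-a_{11}-ir^T\hat\cH^{21}r'.\nonumber
\end{gather}
The off-diagonal terms of each quadratic form have total $L^2$ norm $O(N^{-1/2}/\eta)$. Indeed, $\|\E r\|=O(N^{-1/2})$, and the centred part has second moment at most $KN^{-2}\,\mathrm{Tr}\,\hat\cH\hat\cH^\dagger$.

By Eq.~\eqref{stats}, the diagonal sum $\sum_jr_jr_j'\hat C_j$ has conditional mean $\Gamma N^{-1}\sum_j\hat C_j+o(1)$ and vanishing conditional variance. The last condition in Eq.~\eqref{stats} also gives
\begin{align}
\E\exp(-tr_j^2-t'r_j'^2)=1-\frac{\Lambda(t)+\Lambda(t')+o(1)}N,
\end{align}
uniformly for bounded $t,t'\geq0$. Now take a subsequence along which $\alpha_1\to h$ in law and $\E C_1\to C$. Multiplying these Laplace transforms and using concentration, we see that $(Y_N,Y_N')$ converges to two independent copies of \eqref{poisson}. Also $z_N\to z=\omega-\Gamma C$ in probability. So $h$ solves Eq.~\eqref{rde} with $s=|z|^2$, and
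\begin{align}
C=C_\eta^0(z):=F_\eta(|z|^2)/z,\qquad\omega=\Phi_\eta(z):=z+\Gamma C^0_\eta(z),\label{subord}
\end{align}
where $C^0_\eta(0)=0$.

\subsection{Identification of the law}
The finite-$N$ potentials in Eq.~\eqref{herm} are subharmonic. Their derivatives of each positive order are bounded uniformly in $N$ and $\omega$, because $\|\cH\|\leq1/\eta$. They equal $\log|\omega|+o(1)$ at infinity, uniformly in $N$, because $\E\,\mathrm{Tr}\,aa^T=O(N)$. They therefore have smooth subsequential limits.

For any such limit, put $\zeta(\omega)=\omega-\Gamma C_\eta(\omega)$. Eq.~\eqref{subord} gives $\Phi_\eta\circ\zeta=\mathrm{id}$. The map $\zeta$ is a bounded continuous perturbation of the identity, so it has degree one and is onto. Thus $\zeta=\Phi_\eta^{-1}$ and $C_\eta=C_\eta^0\circ\zeta$, and the limit does not depend on the subsequence.

Apply this first to the ensemble with independent entries and the same marginal law, for which $\Gamma=0$. We find that $C^0_\eta$ is smooth and that its law $\rho^0_\eta$ has density $F_\eta'(|z|^2)/\pi$. So $F_\eta$ is the distribution function of $|z|^2$. For general $\Gamma$, the map $\Phi_\eta$ is then an orientation-preserving diffeomorphism. Since
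\begin{align}
2\pi i\,\rho_\eta\,d^2\omega=dC_\eta\wedge d\omega=dC_\eta\wedge d\zeta,
\end{align}
the law $\rho_\eta$ is the image of $\rho_\eta^0$ under $\Phi_\eta$.

The potential of $\rho_\eta^0$ is a convex function of $\log|z|$ with derivative $F_\eta\leq1$. It decreases as $\eta\downarrow0$ and is bounded below by $\log|z|$. Its derivatives therefore converge to a monotone function $F$ at continuity points.

The function $1/(s+YY')$ decreases in $Y'$, so Chebyshev's association inequality gives $\delta-\eta=\E h\leq\delta F_\eta/s$. We also have $1-F_\eta\leq\delta^2/s$. Using the first bound if $\delta\geq\sqrt\eta$ and the second otherwise, we obtain $F\geq\min(s,1)$. From $Y'\geq g\E h$ we get $\E h\geq g\,\E h\,F_\eta/s$, and hence $gF\leq s$.

Next, $|\Gamma|\leq g$. Indeed, by Cauchy--Schwarz and Eq.~\eqref{stats}, pairs with an entry larger than a fixed $t>0$ contribute $o(1)$ to $N\E|a_{ij}a_{ji}|$. The other pairs contribute at most $N\E[a_{ij}^2;|a_{ij}|\leq t]$, and we let $N\to\infty$ and then $t\to0$. Thus $F^{-1}(P)\geq gP>0$ whenever $\Gamma\neq0$, and convergence of quantiles gives the stated form of $\rho$.

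Finally, $\Phi_\eta$ maps each coordinate axis injectively to itself. Both semi-axes \eqref{axes} are therefore non-decreasing in $s$, which forces $F$ to be continuous when $\Gamma\ne0$. Their sum is strictly increasing, so two of the boundary curves meet at only finitely many values of $\varphi$. The ellipse labelled $s$ thus contains mass $F(s)$.\hfill$\square$

\section{Convergence of the eigenvalues: proof of Theorem \ref{thm:law}(c)}\label{sm:girko}
We use Girko's lemma in the following form \cite[Lemma 4.3]{bc}. Suppose that, for almost every $\omega$, the singular value distribution of $X$ converges in probability to a deterministic law, and that $\log$ is uniformly integrable for these distributions in probability. Then the eigenvalue distribution converges in probability to the law with the limiting logarithmic potential, which here is $\rho$.

Section \ref{sm:cavity} shows that $N^{-1}\sum_j\alpha_j$ converges for every $\eta>0$, so the singular value distribution converges. Large singular values are controlled by the second moment. It remains to control the small ones.

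Condition on all rows of $X$ but one, and choose a unit vector orthogonal to them. One of its coordinates has modulus at least $N^{-1/2}$. By (D), the remaining row is within distance $t$ of their span with probability at most $2tN^{K+1/2}$. The least singular value is at least $N^{-1/2}$ times the smallest of these $N$ distances. It therefore exceeds $N^{-K-3}$ with probability tending to one.

Let $n(\eta)=\eta\,\E\alpha_1$. The expected fraction of singular values below $\eta$ is at most $2n(\eta)$. Put $b_j=\eta\hat\alpha'_j\in[0,1]$ and $x=\eta^{-1}\sum_jr_j^2b_j$. From $\alpha_1\leq1/Y_N$ and the off-diagonal estimate,
\begin{align}
n(\eta)\leq\E\frac1{1+x/\eta}+\frac K{\eta^2\sqrt N}\leq\eta+\E e^{1-x}+\frac K{\eta^2\sqrt N}.
\end{align}
Take $c\leq1/6$ in (D), and let $N^{-c}\leq\eta\leq1$. Since $1-e^{-by}\geq b(1-e^{-y})$ for $b\in[0,1]$, condition (D) bounds the conditional mean of $e^{-x}$ by $\exp(-\frac c2\eta^{-c}N^{-1}\sum_jb_j)$. Moreover, $N^{-1}\sum_jb_j=n(\eta)+O(N^{-1/2})$ in $L^1$. Hence
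\begin{align}
n(\eta)\leq K\eta+\exp\left[1-\tfrac c2\eta^{-c}n(\eta)\right],
\end{align}
which implies $n(\eta)\leq K\eta^{c/2}$. This controls the logarithm down to $N^{-c}$. The singular values in $[N^{-K-3},N^{-c}]$ contribute $O(N^{-c^2/2}\log N)$ in mean, and uniform integrability follows.\hfill$\square$

\section{Hard and soft edges: proof of Theorem \ref{thm:edge}(a,b)}\label{sm:soft}
In both cases $\E\log\xi<0$, so we can fix $b\in(0,1)$ with $\E\xi^b<1$. Let $s=1-\eps$, with $\eps$ small.

\subsection{Removing the regularization}
Take $\chi(y)=y^b$ in Eq.~\eqref{mecke}. Subadditivity and the bound $h\leq Y'/s$ give
\begin{align}
\E Y^{1+b}\leq\delta^{1+b}+s^{-1-b}\,\E\xi^b\,\E Y^{1+b}.
\end{align}
So $W_s=Y/\delta$ satisfies $\E W_s^{1+b}\leq K$, uniformly in $\eta$ and small $\eps$. These variables are uniformly integrable with mean one, and $\Prob(W_s\geq1/2)\geq p_0$ for some fixed $p_0>0$. The relation $\delta=\eta+\E h$ reads
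\begin{align}
1-\frac\eta\delta=\E\frac{W_s'}{s+\delta^2W_sW_s'}.\label{mean}
\end{align}
Fix $\eps<p_0$ and let $\eta\to0$ along a sequence. If $\delta\to0$, the right side tends to $1/s>1$, which is impossible. If $\delta\to\infty$, the left side tends to one, while the right side is at most $(1-p_0)/s+2/\delta^2$. This is also impossible.

Along a subsequence we thus obtain a solution of Eq.~\eqref{rde} with $\eta=0$ and $0<\delta<\infty$. It obeys Eqs.~\eqref{mecke} and \eqref{mean} and the same moment bound. We work with this solution from now on, and put $u=\delta^2$.

Eq.~\eqref{mean} becomes $\eps=\E[W_s'\,k(uW_sW_s'/s)]\geq\frac12p_0^2\,k(u/4)$, so $u=O(\eps)$. By uniform integrability,
\begin{align}
1-F(s)=\E k(uW_sW_s'/s)\sim u.\label{massu}
\end{align}
It remains to relate $u$ to $\eps$.

\subsection{The linear limit}
The variable $h/\delta=W_s'/(s+uW_sW_s')$ differs from $W_s'$ by $o(1)$ in $L^1$. Every limit point of $W_s$ therefore solves Eq.~\eqref{smoothing} and has a finite moment of order $1+b$.

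For two such solutions $W$ and $\tilde W$, let $D=\sup_{t>0}t^{-1-b}|\E e^{-tW}-\E e^{-t\tilde W}|$. This is finite because their means agree. Eq.~\eqref{smoothing} gives $D\leq D\,\E\xi^b$, so $D=0$. As $b$ can be taken arbitrarily small, this proves the uniqueness claimed in the main text. It also shows that $W_s\to W$ in law, so we may couple them with $\E|W_s-W|\to0$.

Write $V^*$ for the size-biased version of $V$, defined by $\E\chi(V^*)=\E[V\chi(V)]/\E V$. Eq.~\eqref{mecke} says that
\begin{align}
Y^*\eqd Y+B,\qquad B=\xi h^*,\label{spine}
\end{align}
with independent terms. Likewise $W^*\eqd W+\xi W^*$, and iteration gives $W^*\eqd Z$. Since $h/\delta\to W$ in law and both have mean one, $B/\delta\to\xi Z$ in law.

\subsection{An exact identity}
Let $Z_s$ be the sum \eqref{perp} with $W_s$ in place of $W$, and put $Q=\delta Z_s$. Then $Q\eqd Y+\xi Q$, and $\E Z_s^b\leq1/(1-\E\xi^b)$. Since $\E h=\E Y$, the first equation in \eqref{rde} gives
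\begin{align}
\E\chi(h^*)=\E\left[\frac1{s+YY^*}\,\chi\left(\frac{Y^*}{s+YY^*}\right)\right],
\end{align}
with $Y$ and $Y^*$ independent. Choose $\chi(y)=\E[1/(1+y\xi Q)]$. We obtain
\begin{align}
\E\frac1{1+BQ}=\E\frac1{s+Y^*(Y+\xi Q)}=\E\frac1{s+Y^*Q},\label{identity}
\end{align}
where the variables within each expectation are independent. Equivalently, $\eps=\E k(Y^*Q/s)-s\,\E k(BQ)$.

Replacing $s$ by one in this expression costs $O(\eps)\,\E k(Y^*Q)$. This is $o(\eps)$, because $Y^*Q=uW_s^*Z_s\to0$ in probability. Put $\Psi_s(y)=\E k(yZ_s)$. By Eq.~\eqref{spine},
\begin{align}
\eps\sim\E\left[\Psi_s\big(u(W_s+B/\delta)\big)-\Psi_s\big(uB/\delta\big)\right].\label{difference}
\end{align}
The advantage of this form is that the integrand can be bounded independently of $B$, whose tail is affected by the non-linearity.

\subsection{Asymptotic evaluation}
Let $\Psi(y)=\E k(yZ)=\int_0^\infty y(1+yt)^{-2}\,\Prob(Z>t)\,dt$. Using $\E Z=1/(1-\kappa)$ in case (a) and Eq.~\eqref{goldie} in case (b), we have as $y\to0$
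\begin{align}
\Psi(y)\sim\begin{cases}y/(1-\kappa),&\kappa<1,\\ c_*\,y\log(1/y),&\kappa=1,\\ c_*\,\dfrac{\pi\beta}{\sin\pi\beta}\,y^\beta,&\kappa>1.\end{cases}\label{psi}
\end{align}
Set $\beta=1$ when $\kappa<1$, so that $\Psi$ is regularly varying with index $\beta$ in every case. The same reasoning applies to $R=1+\xi_1+\xi_1\xi_2+\cdots$, and gives $\E k(yR)\leq K\Psi(y)$ for small $y$.

By subadditivity, and Jensen's inequality conditional on the $\xi_j$,
\begin{align}
|\Psi_s(y)-\Psi(y)|\leq\E k(y|Z_s-Z|)\leq\E k\big(yR\,\E|W_s-W|\big).
\end{align}
It follows that $\Psi_s(uy)/\Psi(u)\to y^\beta$, uniformly for bounded $y\geq0$. By concavity, the integrand in Eq.~\eqref{difference} lies between zero and $\Psi_s(uW_s)\leq(1+W_s)\Psi_s(u)$. After division by $\Psi(u)$ it is therefore uniformly integrable, and
\begin{align}
\eps\sim\Psi(u)\,\E\left[(W+\xi Z)^\beta-(\xi Z)^\beta\right].
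\end{align}
The last factor equals one if $\beta=1$. In case (b) it equals $\beta c_*\E[\xi^\beta\log\xi]$, by Eq.~\eqref{goldie}; in particular, $c_*=1/\E[\xi\log\xi]$ when $\kappa=1$. Solving for $u$ with Eq.~\eqref{psi}, and using Eq.~\eqref{massu}, gives Eqs.~\eqref{hard} and \eqref{soft}.\hfill$\square$

\section{The essential singularity: proof of Theorem \ref{thm:edge}(c)}\label{sm:frozen}
Here $m$ is finite at a point below one, so $g=0$ and $m(t)=\int y^t\,\nu(dy)$. By Eq.~\eqref{tangent}, the line $t\mapsto t\log s_c$ is tangent at $\theta$ to the strictly convex function $\log m$. Comparing them at $t=1$ and as $t\downarrow0$ gives $s_c\leq1$ and $\nu(0,\infty)>1$.

We keep $\eta>0$ and put $M=\E Y^\theta$. Subadditivity in Eq.~\eqref{poisson} gives
\begin{align}
M\leq\eta^\theta+(s_c/s)^\theta\,\E\left[Y'^\theta(1+YY'/s)^{-\theta}\right].\label{fractional}
\end{align}
If $s>s_c$, then $M\to0$ with $\eta$. Hence $F(s_c)=1$. From now on $s=s_ce^{-\eps}$, and constants do not depend on $\eps$ or $\eta$.

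\subsection{Two convolution inequalities}
Define
\begin{align}
\psi(x)=1-\E\exp(-e^{-x}Y),\qquad f(x)=e^{\theta x}\psi(x),
\end{align}
and define $\psi_h$ in the same way from $h$. The function $\psi$ decreases continuously from one to zero, and $e^x\psi(x)$ increases. Together with $1-e^{-y}\leq y^\theta$, this gives
\begin{align}
0<f\leq M,\qquad|(\log f)'|\leq1.\label{lip}
\end{align}

For $y>0$ and $t\geq0$, we have $1-e^{-y/(1+yt)}\geq(1-e^{-y})e^{-t}$. Indeed, the logarithmic $t$-derivative of the left side is $-\tilde y^2/(e^{\tilde y}-1)\geq-1$, where $\tilde y=y/(1+yt)$. Take $y=e^{-x}Y'/s$ and $t=e^xY$, which are independent. Together with $h\leq Y'/s$, this gives
\begin{align}
[1-\psi(-x)]\,\psi(x+\log s)\leq\psi_h(x)\leq\psi(x+\log s).\label{sandwich}
\end{align}
The second equation in \eqref{rde} reads
\begin{align}
-\log[1-\psi(x)]=\eta e^{-x}+\int\psi_h(x-\log y)\,\nu(dy),\label{conv}
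\end{align}
and its left side lies between $\psi$ and $\psi/(1-\psi)$.

Let $J=\log(y/s_c)$, where $y$ has law $y^\theta\nu(dy)/m(\theta)$. By assumption, $J$ has mean zero, variance $v$ and an exponential moment. Eqs.~\eqref{sandwich} and \eqref{conv} yield
\begin{align}
f(x)&\leq\eta e^{(\theta-1)x}+e^{\theta\eps}\,\E f(x-J-\eps),\label{sub}\\
f(x)&\geq[1-\psi(x)]\,e^{\theta\eps}\,\E\left\{f(x-J-\eps)\,[1-\psi(-x+J+\log s_c)]\right\}.\label{super0}
\end{align}

\subsection{The interval on which the equation is linear}
Since $\nu(0,\infty)>1$, we can fix $D>0$ and $c_0\in(0,1)$ with $(1-c_0)^2\,\nu[e^{-D},\infty)\geq1+c_0$. Define $L\in\mathbb R$ by $\psi(-L)=c_0$.

Suppose that $-L\leq x\leq L-D$. Both $\psi(x)$ and $\psi(-x-D)$ are then at most $c_0$. Keeping only $y\geq e^{-D}$ in Eq.~\eqref{conv}, and using Eq.~\eqref{sandwich} with $s\le1$, we get $\psi(x)\geq(1+c_0)\psi(x+D)$. Therefore $\psi(x)\leq Ke^{-c(x+L)}$ for all $x\leq L$. For small $\eps$, Eq.~\eqref{super0} now implies
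\begin{align}
f(x)\geq(1-\eps^2)\,e^{\theta\eps}\,\E\left[f(x-J-\eps);\,|J|\leq\eps^{-1/4}\right]\qquad\text{for }|x|\leq L-3\eps^{-1/4}.\label{super}
\end{align}

We claim that $L\leq K/\sqrt\eps$. Suppose that Eq.~\eqref{super} holds on $[-l,l]$, where $l=R_0/\sqrt\eps$ and $R_0$ is a large constant. Run the walk with steps $-J-\eps$ for $\lfloor l^2\rfloor$ steps from any point of $[-l/2,l/2]$. By Donsker's theorem, once $\eps$ is small, with probability at least $c$ it stays in $[-l,l]$, ends in $[-l/2,l/2]$ and has no step with $|J|>\eps^{-1/4}$. Here $c$ does not depend on $R_0$. Iterating Eq.~\eqref{super} gives
\begin{align}
\min_{|x|\leq l/2}f\geq c\,e^{\theta R_0^2/2}\min_{|x|\leq l/2}f.
\end{align}
This is impossible for large $R_0$, which proves the claim.

For each $\eps$, now choose $\eta\leq e^{-1/\eps}$ so small that $|F_\eta(s)-F(s)|\leq e^{-1/\eps}$. Since
\begin{align}
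M\geq f(-L)=c_0e^{-\theta L}\geq e^{-K/\sqrt\eps},\label{Mlow}
\end{align}
we have $\eta^\theta=o(\eps M)$. From $c_0\leq\E\min(1,e^LY)$ we also have
\begin{align}
\Prob(Y\geq c_0e^{-L}/2)\geq c_0/2.\label{typical}
\end{align}
On this event, the factor $(1+YY'/s)^{-\theta}$ is at most $1-c$ whenever $Y'>e^L$. Eq.~\eqref{fractional} therefore gives
\begin{align}
\E[Y^\theta;\,Y>e^L]\leq K\eps M.\label{cut}
\end{align}
In particular $M\leq2e^{\theta L}$, and so $L\geq-K$ by Eq.~\eqref{Mlow}.

\subsection{The diffusion limit}
Let $\Xi$ have the law of $\log Y$ weighted by $Y^\theta/M$. Eqs.~\eqref{cut} and \eqref{Mlow} give $\Prob(\Xi>L)\leq K\eps$ and $\Prob(\Xi<-L-y)\leq e^{-\theta y}/c_0$. Any sequence $\eps\to0$ thus has a subsequence along which $\sqrt\eps L\to\ell\in[0,\infty)$ and $\sqrt\eps\,\Xi$ converges to a law $\pi_0$ on $[-\ell,\ell]$.

We can write $f(x)=M\,\E G(x-\Xi)$, where $G(x)=e^{\theta x}[1-\exp(-e^{-x})]$. There are two cases.
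\begin{itemize}
\item If $\theta<1$, then $G$ is integrable. The functions $f_\eps(\tau)=f(\tau/\sqrt\eps)/(\sqrt\eps M\int G)$ are probability densities, and they converge weakly to $f_0=\pi_0$.
\item If $\theta=1$, then $G$ is a distribution function. So are the functions $f_\eps(\tau)=f(\tau/\sqrt\eps)/M$, and they converge weakly to the distribution function $f_0$ of $\pi_0$.
\end{itemize}

For smooth $\chi\geq0$ with compact support, Taylor's theorem gives
\begin{align}
e^{\theta\eps}\,\E\chi\big(\tau+\sqrt\eps(J+\eps)\big)=\chi(\tau)+\eps\left[\theta\chi(\tau)+\frac v2\chi''(\tau)\right]+O(\eps^{3/2}),
\end{align}
both uniformly and in $L^1$. The truncation and the factor $1-\eps^2$ in Eq.~\eqref{super} do not affect this expansion. Integrate Eqs.~\eqref{sub} and \eqref{super} against $\chi(\sqrt\eps x)$, normalize as above, and divide by $\eps$. The term containing $\eta$ vanishes in the limit, by Eq.~\eqref{Mlow} and the choice of $\eta$. In the sense of distributions, we obtain
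\begin{align}
\frac v2f_0''+\theta f_0\geq0\quad\text{on }\mathbb R,\qquad\text{with equality on }(-\ell,\ell).
\end{align}

Consequently $f_0''$ is a locally finite measure. So $f_0$ is a continuous function, and its derivative can only jump upwards. Since $f_0$ vanishes to the left of $-\ell$, we have $\ell>0$ and $f_0(\tau)\propto\sin[\lambda(\tau+\ell)]$ on $[-\ell,\ell]$, where $\lambda=\sqrt{2\theta/v}$.

If $\theta<1$, then $f_0$ is non-negative, is not identically zero, and vanishes at $\ell$. Hence $2\lambda\ell=\pi$. If $\theta=1$, then $f_0$ is non-decreasing and is constant beyond $\ell$. Its derivative cannot jump down at $\ell$, so $2\lambda\ell=\pi/2$. In both cases $\ell$ is independent of the subsequence, and $f_0>0$ on $(-\ell,\ell)$.

\subsection{The mass outside the circle}
By positivity of $f_0$, every subinterval of $(-\ell,\ell)$ eventually contains a point at which $f_\eps$ exceeds a positive constant. Take such subintervals arbitrarily close to $\pm\ell$. Eq.~\eqref{lip} then gives $f(\pm L)=Me^{o(L)}$. Since $f(-L)=c_0e^{-\theta L}$, we conclude that $M=e^{-\theta L+o(L)}$ and $\psi(L)=e^{-2\theta L+o(L)}$.

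Finally, Eq.~\eqref{typical} and the bound $k(y)\leq y^\theta$ give
\begin{align}
c\,\psi(L)\leq\E k(YY'/s)\leq s^{-\theta}M^2.
\end{align}
Therefore $\log[1-F(s)]\sim-2\theta\ell/\sqrt\eps$, which is Eq.~\eqref{frozen}.\hfill$\square$

\section{Expansion at a hard edge: proof of Theorem \ref{thm:higher}}\label{sm:higher}
Put $w_n=\E(Y/\delta)^n$ and $\tau_n=\E(h/\delta)^n\leq s^{-n}w_n$. Eq.~\eqref{mecke} with $\chi(y)=y^n$ gives
\begin{align}
w_{n+1}=w_n+\sum_{i=1}^n\binom ni\kappa_i\,\tau_{i+1}w_{n-i}.\label{moments}
\end{align}
Since $\kappa_n<1$, induction bounds each $w_n$ uniformly in $\eta$ and in $s$ sufficiently close to one. These bounds and Eq.~\eqref{moments} pass to the $\eta=0$ solution of Section \ref{sm:soft}. With $y=u/s$, Taylor's theorem gives
\begin{align}
s^n\tau_n\simeq\sum_{l\geq0}\binom{n+l-1}l(-y)^lw_lw_{n+l},\qquad s\simeq\sum_{l\geq0}(-y)^lw_lw_{l+1},\qquad F\simeq\sum_{l\geq0}(-y)^lw_l^2.\label{series}
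\end{align}
Here $\simeq$ means that stopping before $l=j$ leaves an error $O(y^j)$. The second relation is the case $n=1$ of the first, since $\tau_1=w_1=w_0=1$.

Suppose that every $w_n$ has an expansion in $y$ with error $O(y^j)$, as it does for $j=0$. By Eq.~\eqref{series}, $s$ and every $\tau_n-w_n$ then have expansions with error $O(y^{j+1})$. Move $\kappa_nw_{n+1}$ to the left of Eq.~\eqref{moments} and use induction on $n$. This shows that every $w_n$ also has an expansion with error $O(y^{j+1})$. The expansions therefore exist to all orders.

Let $w_{n,j}$ be the coefficient of $y^j$ in $w_n$, for $n\geq2$. The same induction shows that it is a rational function of $\kappa_1,\dots,\kappa_{n+j-1}$. For $j=0$, it equals $1/(1-\kappa_{n-1})$ times a positive function of the earlier moments. For $j\geq1$,
\begin{align}
(1-\kappa_{n-1})\,w_{n,j}=\kappa_{n-1}\sum_{l=1}^j\binom{n+l-1}l(-1)^lw_{l,0}\,w_{n+l,j-l}+\cdots,
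\end{align}
where the omitted terms involve only $\kappa_1,\dots,\kappa_{n+j-2}$. By induction on $j$, the last moment enters $w_{n,j}$ only through a non-negative multiple of $(-1)^j/(1-\kappa_{n+j-1})$.

Write $\eps=1-s\simeq\sum_ne_ny^n$. Up to terms free of $\kappa_n$, we have $e_n=\sum_{l=1}^n(-1)^{l-1}w_{l,0}\,w_{l+1,n-l}$. Thus $\kappa_n$ enters $e_n$ through a multiple of $(-1)^{n-1}/(1-\kappa_n)$, and the term $l=n$ makes this multiple strictly positive. On the other hand, the coefficient of $y^n$ in $1-F=y+\cdots$ does not involve $\kappa_n$.

Inverting the series gives $c_1=1/e_1=1-\kappa_1$. For $n\geq2$, it gives $c_n=-e_n/e_1^{n+1}$ plus a rational function of $\kappa_1,\dots,\kappa_{n-1}$. So $c_n$ is strictly monotone in $\kappa_n$ when the earlier moments are fixed, and the moments can be recovered one at a time. They determine the law of $\xi$, because $\xi$ is bounded.

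For the explicit coefficient, put $w=w_{2,0}=1/(1-\kappa_1)$. The relations above give
\begin{align}
w_{3,0}=\frac{(1+2\kappa_1)w}{1-\kappa_2},\qquad w_{2,1}=2\kappa_1w(w^2-w_{3,0}),\qquad e_2=w_{2,1}-w\,w_{3,0}.
\end{align}
Since $1-F=y-w^2y^2+O(y^3)$, we find $c_2=-1-e_2/w^3$, which is Eq.~\eqref{c2}.\hfill$\square$

\end{document}
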